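\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}

\title[Minimax risk for sums of squared Kendall's taus]{The exact asymptotic minimax risk for the sum of squared Kendall's taus in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider inference on the sum $\|\Theta\|_2^2$ of the squared pairwise Kendall correlations of $m$ variables from $n$ observations, assuming only continuous marginals. As $m,n\to\infty$, the minimax mean squared error over distributions with $\|\Theta\|_2\le r$ is shown to be asymptotic to
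\[
m^3/n^2+4mr^2(1+\sqrt2\,r)/n,
\]
provided $m^{3/2}/n+m^2/n^2\ll r^2\ll m^2$. The unbiased statistic of Leung and Drton attains this risk, constants included. For $m=o(n^2)$, we also find the exact separation needed to test $\Theta=0$ with both error probabilities below $1/2$. When $m$ is proportional to $n$, the independence test based on the unbiased statistic needs a signal $\|\Theta\|_2$ of order exactly $n^{1/4}$ to reach a given power above $1/2$ uniformly; the earlier guarantee was $n^{1/2}$. Over elliptical distributions a signal of constant order suffices in that regime, as Leung and Drton conjectured. The least favorable distributions are built from Hadamard matrices, and their extremality rests on an inequality for tournaments.
\end{abstract}

\maketitle

\section{Introduction}

This paper studies how accurately the total amount of pairwise rank correlation in a random vector $\X=(X^{(1)},\dots,X^{(m)})$ can be determined from an i.i.d.\ sample $\X_1,\dots,\X_n$. Let $\D_m$ be the class of all distributions on $\mathbb{R}^m$ with continuous marginals. Define
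\[
\mathbf{s}(x,y)=\big(\sgn(x^{(p)}-y^{(p)})\big)_{1\le p\le m},\qquad
h(x,y)=\big(s_p(x,y)\,s_q(x,y)\big)_{1\le p<q\le m},
\]
so that $\Theta=\E[h(\X_1,\X_2)]$ is the vector of population Kendall's taus. Our target is the dependency signal $\|\Theta\|_2^2$. We let $m=m(n)$ tend to infinity with $n$, and write $m,n\to\infty$.

Leung and Drton (2018) introduced the unbiased estimator
\begin{equation}\label{eq:T}
T_\tau=\frac{(n-4)!}{n!}\sum_{i,j,k,l\ \mathrm{distinct}}\big\langle h(\X_i,\X_j),h(\X_k,\X_l)\big\rangle .
\end{equation}
Their central limit theorem under the hypothesis $H_0$ of mutual independence gives asymptotic level $\alpha$ to the test
\begin{equation}\label{eq:LDtest}
\phi_\alpha(T_\tau)=1\Big\{T_\tau>\frac{4m}{9n}\,z_{1-\alpha}\Big\}.
\end{equation}
For $m/n\to\gamma\in(0,\infty)$, their Theorem 5.1 shows that this test reaches any prescribed power, uniformly over continuous distributions, once $\|\Theta\|_2\ge C\sqrt n$. They expected that $\sqrt n$ could be reduced. They proved that a constant suffices under Gaussian equicorrelation, which matches a lower bound of Cai and Ma (2013), and conjectured the same for a wide class of elliptical distributions.

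Later optimality results for sum statistics have relied on distributional restrictions. Leung and Shao (2019) proved rate-optimality of the sum of squared Pearson correlations for Gaussian data, and Yao, Zhang and Shao (2018) treated distance covariances under Gaussian equicorrelation. Closest to our testing problem is the work of Chakraborty and Das (2026), who test $\Theta=0$ by the bootstrap. They obtain the separation rate $\sqrt{m/n}$ within a model class where their spectral conditions hold, with a lower bound from Gaussian alternatives. Other norms of the vector of rank correlations are considered by Han, Chen and Liu (2017), Drton, Han and Shi (2020), and Zhao, Wang and Feng (2026). For estimation, Fan, Rigollet and Wang (2015) found minimax rates for the Frobenius norm of a sparse Pearson correlation matrix. Arbitrary distributions of binary vectors have been studied in property testing. There, O'Donnell and Zhao (2018) and Canonne et al.\ (2021) analyze quadratic statistics akin to \eqref{eq:T}, and the former point out that improving their lower bound requires a null distribution with dependent coordinates.

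We determine the best possible accuracy over all of $\D_m$, with exact constants. Put
\begin{equation}\label{eq:V}
\sigma_n=\frac{m^{3/2}}{n},\qquad
V_n(r)=\frac{m^3}{n^2}+\frac{4m\,r^2(1+\sqrt2\,r)}{n}.
\end{equation}
Our main result, Theorem~\ref{thm:risk}, states that if $\sigma_n+m^2/n^2\ll r^2\ll m^2$, then the minimax mean squared error over $\{\|\Theta\|_2\le r\}$ is asymptotic to $V_n(r)$ and is attained by $T_\tau$. For comparison, $\binom m2$ independent normal observations with variance $1/n$ would give a risk of order $m^2/n^2+r^2/n$ (Collier, Comminges and Tsybakov, 2017). Unrestricted dependence multiplies this by $m$ and adds a term that is cubic in $r$.

The same analysis has two consequences for testing when $m=o(n^2)$ and $\alpha<1/2<\beta$. First, the squared signal needed to test $\Theta=0$ with level $\alpha$ and power $\beta$ is asymptotic to $(z_{1-\alpha}+z_\beta)\sigma_n$. Second, the squared signal needed by the particular test \eqref{eq:LDtest} is asymptotic to $z_\beta\sigma_n$. For $m/n\to\gamma$, the bound $C\sqrt n$ for this test can therefore be lowered to
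\[
(1+o(1))\,z_\beta^{1/2}\gamma^{3/4}n^{1/4}
\]
and no further. The distributions responsible are not elliptical, and we prove the conjecture of Leung and Drton for all elliptical distributions in $\D_m$.

Section~\ref{sec:var} bounds the variance of $T_\tau$, and Section~\ref{sec:lf} constructs the least favorable distributions. The minimax risk is derived in Section~\ref{sec:risk} and the results on power in Section~\ref{sec:power}. Section~\ref{sec:disc} is a short discussion. The remaining proofs are in the appendices.

\subsection{Notational convention}
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms, and $\preceq$ for the positive semidefinite order. The standard normal distribution function is $\Phi$, and $z_\beta=\Phi^{-1}(\beta)$. The subclass of $\D_m$ cut out by a condition is written as in $\D_m(\|\Theta\|_2\le r)$. The symbol $\avg$ denotes an average over all tuples of distinct sample indices. The relations $x_n\sim y_n$ and $x_n\ll y_n$ mean that $x_n/y_n$ tends to $1$ and to $0$, respectively. In the lemmas and proofs, $C$ is an absolute constant that may change between occurrences. Distributions may depend on $n$, and $n\ge4$ throughout.

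\section{The variance of the unbiased statistic}\label{sec:var}

Abbreviate $\mathbf{s}_{ij}=\mathbf{s}(\X_i,\X_j)$ and $h_{ij}=h(\X_i,\X_j)$. The Kendall matrix $K=\E[\mathbf{s}_{12}\mathbf{s}_{12}^T]$ has unit diagonal, and we set
\[
\lambda=\|K-I_m\|_F=\sqrt2\,\|\Theta\|_2 .
\]
The Hoeffding decomposition of the kernel is $h_{ij}=\Theta+g_i+g_j+g_{ij}$, where $g_i=g(\X_i)$ and $g(x)=\E[h(x,\X_2)]-\Theta$. Let
\[
\Gamma=\E[g_1g_1^T],\qquad
\zeta=\E\langle g_1,g_2\rangle^2=\tr\Gamma^2,\qquad
\Xi=\E\langle h_{12},h_{34}\rangle^2 .
\]

\begin{lemma}\label{lem:var}
The following hold for every distribution in $\D_m$.
\begin{enumerate}
\item $\zeta\le\Xi\le\frac14\E\langle\mathbf{s}_{12},\mathbf{s}_{34}\rangle^4\le\frac14m^2(m+\lambda^2)$.
\item For every vector $v$, $\ \E\langle v,h_{12}\rangle^2\le\|v\|_2^2\min\{m(1+\lambda)/2,\ \Xi^{1/2}\}$.
\item Let $B=(8/n)\E\langle\Theta,h_{12}\rangle^2$ and $Q=4\avg\langle g_i,g_j\rangle$. Then $T_\tau-\|\Theta\|_2^2=L+Q+J$, where
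\[
\E L^2\le B,\qquad \E Q^2=\frac{32\zeta}{n(n-1)},\qquad \E J^2\le\frac{C\Xi}{n^3}.
\]
Moreover,
\begin{equation}\label{eq:varT}
\Var(T_\tau)\le(1+Cn^{-1/2})\Big(B+\frac{32\zeta}{n^2}\Big)+\frac{C\Xi}{n^3}.
\end{equation}
\end{enumerate}
\end{lemma}

Part (ii) gives
\begin{equation}\label{eq:B}
B\le\frac{4m\|\Theta\|_2^2\,(1+\sqrt2\,\|\Theta\|_2)}{n},
\end{equation}
which accounts for the second term of $V_n$. For the first term, part (i) has the right order but loses a factor of $8$. The next lemma recovers this factor and is the main step in the upper bound.

\begin{lemma}\label{lem:key}
For any sequence of distributions in $\D_m$ with $m\to\infty$ and $\|\Theta\|_2^2=o(m)$,
\[
\limsup\ \zeta/m^3\le1/32 .
\]
\end{lemma}

The idea is as follows. For $\zeta$ to be of order $m^3$, an observation $x$ must often determine the direction of $\mathbf{s}(x,y)$ on its own. When $\Theta$ is small, the directions preferred by two independent observations are nearly orthogonal, so at most one of them can do this. The observations thus compete as in a tournament. The constant comes from the third moment of the proportion of wins, which is largest when the tournament is transitive. Both lemmas are proved in Appendix~\ref{app:var}.

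\section{Least favorable distributions}\label{sec:lf}

A Hadamard matrix of order $q+1$ exists for every prime $q\equiv3\pmod4$ (Paley, 1933). By the prime number theorem for arithmetic progressions, we may therefore fix Hadamard matrices of order $N\le m$ with $N\sim m$. Their rows $H_1,\dots,H_N\in\{-1,1\}^N$ are orthogonal. We also set $H_0=(1,\dots,1)$. Sampling a row at random is a classical way to obtain uncorrelated signs. We place the rows at increasing distances from the origin, which produces a transitive tournament.

\begin{example}[Staircase distributions]
Let $w=(w_0,\dots,w_N)$ be positive weights with partial sums $a_c=w_0+\dots+w_c$. Draw a label $c$ with probability $w_c/a_N$ and, independently, i.i.d.\ uniform variables $U_1,\dots,U_m$ on $(0,1)$. Set
\[
X^{(p)}=H_{cp}\,(c+U_p)\quad(p\le N),\qquad X^{(p)}=U_p\quad(p>N).
\]
The resulting law $D(w)$ has a Lebesgue density that is constant on each of $N+1$ disjoint cubes. The \emph{balanced} staircase $D^0$ has weights $w_0=1$ and $w_c=1/a_{c-1}$ for $1\le c\le N$.
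\end{example}

For the balanced weights, $a_c^2=a_{c-1}^2+2+a_{c-1}^{-2}$. Hence
\begin{equation}\label{eq:ac}
2c+1\le a_c^2\le2c+C\log(c+2),\qquad \sum_{c=1}^{N-1}a_{c-1}^2\sim N^2 .
\end{equation}

\begin{lemma}\label{lem:stair}
Under $D(w)$, with $y_c=w_ca_{c-1}-1$,
\begin{equation}\label{eq:signal}
\|\Theta\|_2^2=\frac{2N^2}{a_N^4}\Big\{\sum_{c=1}^Ny_c^2-\frac1N\Big(\sum_{c=1}^Ny_c\Big)^2\Big\}.
\end{equation}
Under $D^0$ we have $\Theta=0$ and $\zeta\sim m^3/32$.
\end{lemma}

So Lemma~\ref{lem:key} is sharp. To bound the risk of arbitrary estimators, we first put the bulk of the signal on the top step. Given a sequence $0\le\ell=o(m)$, take
\[
w_0=1,\qquad w_c=\frac1{a_{c-1}}\quad(1\le c<N),\qquad w_N=\frac{1+\ell}{a_{N-1}} .
\]
Then $a_N^2\sim2N$, and the squared signal of $D(w)$ is
\[
q_n=\frac{2N(N-1)}{a_N^4}\,\ell^2=(1+o(1))\frac{\ell^2}{2}.
\]
Define
\begin{equation}\label{eq:param}
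\mu_c=(n+n^{3/4})\frac{w_c}{a_N},\qquad
\omega=\frac{1+\ell}{\sqrt{\mu_N}}\sim\sqrt{\frac{2m(1+\ell)}{n}},\qquad
\Delta=\frac{\sqrt{2\sigma_n}}{N}.
\end{equation}

We now perturb $D(w)$ in two ways. The lower steps receive random signs, as in Ingster and Suslina (2003) and Paninski (2008), and the top step receives a parametric shift. With independent uniform signs $\xi_c$, let
\[
\tilde w_0=1,\qquad
\tilde w_c=w_c+\sqrt t\,\Delta\xi_c\quad(1\le c<N),\qquad
\tilde w_N=w_N\Big(1+\frac u{\sqrt{\mu_N}}\Big).
\]
Call a fixed pair $(t,u)\in[0,\infty)^2$ \emph{admissible} if $t=0$ or $m=o(n^2)$, and if in addition $u=0$ or $\omega=o(\ell)$. Since $\max_{c<N}\Delta/w_c=O(m^{1/4}n^{-1/2})$, the perturbed weights are then positive for large $n$.

Given the signs, let $Y_0,\dots,Y_N$ be independent Poisson variables with means $\mu_c\tilde w_c/w_c$. Let $P_{t,u}$ be their joint law after averaging over the signs.

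\begin{lemma}\label{lem:lan}
Let $m,n\to\infty$ and let $(t,u)$ be admissible.
\begin{enumerate}
\item The signal of the random distribution $D(\tilde w)$ satisfies
\[
\|\Theta\|_2^2=q_n+t\sigma_n+u\ell\omega+o_p(\sigma_n+\ell\omega).
\]
\item There are statistics $Z_n,Z_n'$, free of $(t,u)$ and independent under $P_{0,0}$, such that under $P_{0,0}$,
\[
\log\frac{dP_{t,u}}{dP_{0,0}}=tZ_n+uZ_n'-\frac{t^2+u^2}2+o_p(1).
\]
Here $Z_n\Rightarrow\mathcal N(0,1)$ if $m=o(n^2)$, and $Z_n'\Rightarrow\mathcal N(0,1)$ if $\omega=o(\ell)$.
\item There is a randomized map, free of $(t,u)$, from the counts to $n$ observations with the following property. Given the signs and an event of probability tending to one, its output is an i.i.d.\ sample from $D(\tilde w)$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:stair} and~\ref{lem:lan} are proved in Appendix~\ref{app:lf}.

\section{Asymptotic minimax risk}\label{sec:risk}

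\begin{theorem}\label{thm:risk}
Let $m,n\to\infty$, and let $r=r_n$ satisfy
\begin{equation}\label{eq:range}
\frac{m^{3/2}}n+\frac{m^2}{n^2}\ll r^2\ll m^2 .
\end{equation}
Then, with the infimum taken over all estimators,
\[
\inf_{\widehat T}\ \sup_{\D_m(\|\Theta\|_2\le r)}\E\big(\widehat T-\|\Theta\|_2^2\big)^2
\ \sim\ \sup_{\D_m(\|\Theta\|_2\le r)}\Var(T_\tau)
\ \sim\ \frac{m^3}{n^2}+\frac{4m\,r^2(1+\sqrt2\,r)}{n}.
\]
\end{theorem}

The competitors may be biased, may use more than the ranks, and may depend on $r$, whereas $T_\tau$ does none of these. Staircase distributions have densities, so the theorem also holds over the absolutely continuous members of $\D_m$. The left condition in \eqref{eq:range} is equivalent to $V_n(r)\ll r^4$. It thus says that $V_n(r)$ is of smaller order than the risk of the trivial estimator $0$. For $m/n\to\gamma$, the minimax risk is asymptotic to $\gamma^3n+4\sqrt2\,\gamma r^3$ throughout $n^{1/4}\ll r\ll n$, with an elbow at $r$ of order $n^{1/3}$.

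\begin{proof}[Proof of Theorem~\ref{thm:risk}]
\emph{Upper bound.} Take any sequence of distributions with $\|\Theta\|_2\le r$. By \eqref{eq:B}, $B$ is at most the second term of $V_n(r)$. Passing to subsequences, we may assume that $\lambda^2/m$ either tends to zero or is bounded away from zero. In the first case, Lemma~\ref{lem:key} gives $32\zeta/n^2\le(1+o(1))\sigma_n^2$, and Lemma~\ref{lem:var}(i) gives $\Xi/n^3=o(\sigma_n^2)$. In the second case,
\[
\zeta/n^2\le\Xi/n^2=O(m^2r^2/n^2)=o(mr^3/n),
\]
because $m/n\ll r$. In both cases \eqref{eq:varT} yields $\Var(T_\tau)\le(1+o(1))V_n(r)$.

\emph{Lower bound.} Fix $\epsilon\in(0,1)$, and use the construction of Section~\ref{sec:lf} with $\ell=\sqrt2(1-\epsilon)r$. Put $v_n^2=\sigma_n^2+\ell^2\omega^2$. From \eqref{eq:param} and \eqref{eq:range},
\[
v_n^2\sim V_n\big((1-\epsilon)r\big)\ge(1-\epsilon)^3V_n(r),\qquad v_n=o(r^2),\qquad\omega=o(\ell).
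\]
Suppose that, along a subsequence, some estimators $\widehat T$ have maximal risk at most $\varrho v_n^2$. It suffices to show that $\varrho\ge1$.

Pass to a further subsequence on which $(\sigma_n,\ell\omega)/v_n$ converges to a unit vector $(e_1,e_2)$, and on which $m/n^2$ either tends to zero or is bounded away from zero. In the latter case $mr^3/n\gg m^4/n^4=\sigma_n^2\,m/n^2$, so that $e_1=0$. Hence $(t,u)=\vartheta(e_1,e_2)$ is admissible for every fixed $\vartheta\ge0$. Write $P_\vartheta$ for the corresponding law. Lemma~\ref{lem:lan}(i) gives
\[
\|\Theta\|_2^2=q_n+v_n(\vartheta+o_p(1)).
\]
Since $q_n\sim(1-\epsilon)^2r^2$, we have $\|\Theta\|_2\le r$ with probability tending to one.

Apply $\widehat T$ to the sample from Lemma~\ref{lem:lan}(iii), and put $\hat\vartheta_n=(\widehat T-q_n)/v_n$. Then
\begin{equation}\label{eq:trunc}
\limsup\E_\vartheta\min\{(\hat\vartheta_n-\vartheta)^2,M\}\le\varrho
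\qquad\text{for all }\vartheta\ge0,\ M>0 .
\end{equation}
In particular $\hat\vartheta_n$ is tight under $P_0$. Along a further subsequence, the pair $(\hat\vartheta_n,\ e_1Z_n+e_2Z_n')$ converges under $P_0$ to some $(\hat\vartheta,Z)$ with $Z$ standard normal.

By Lemma~\ref{lem:lan}(ii) and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the law of $\hat\vartheta_n$ under $P_\vartheta$ converges to $\E[1\{\hat\vartheta\in\cdot\,\}e^{\vartheta Z-\vartheta^2/2}]$. This is the law of a single randomized estimator based on one observation from $\mathcal N(\vartheta,1)$. By \eqref{eq:trunc} and monotone convergence, its quadratic risk is at most $\varrho$ for all $\vartheta\ge0$. The minimax risk for a nonnegative normal mean with unit variance equals $1$ (Lehmann and Casella, 1998, Chapter 5). Hence $\varrho\ge1$.
\end{proof}

\section{Consequences for power}\label{sec:power}

Exact error probabilities require a limit law. On the scale $\sigma_n$, normality holds without any condition on the dependence beyond the size of the signal.

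\begin{lemma}\label{lem:clt}
Let $m,n\to\infty$ with $m=o(n^2)$, and consider a sequence of distributions in $\D_m$.
\begin{enumerate}
\item If $\|\Theta\|_2^2=O(\sigma_n)$ and $32\zeta/m^3\to v^2$, then $v^2\le1$ and
$(T_\tau-\|\Theta\|_2^2)/\sigma_n\Rightarrow\mathcal N(0,v^2)$.
\item If $\|\Theta\|_2^2/\sigma_n\to\infty$, then $T_\tau/\|\Theta\|_2^2\to1$ in probability.
\end{enumerate}
\end{lemma}

We first test whether the signal exceeds a given tolerance. For fixed $t_0\ge0$ and $b>0$, let
\[
\mathcal H_n=\D_m\big(\|\Theta\|_2^2\le t_0\sigma_n\big),\qquad
\mathcal A_n=\D_m\big(\|\Theta\|_2^2\ge(t_0+b)\sigma_n\big).
\]
The case $t_0=0$ is the hypothesis that all Kendall's taus vanish.

\begin{theorem}\label{thm:test}
Let $m,n\to\infty$ with $m=o(n^2)$, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item Any tests $\phi_n$ with $\limsup\sup_{\mathcal H_n}\E[\phi_n]\le\alpha$ satisfy
\[
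\limsup\ \inf_{\mathcal A_n}\E[\phi_n]\le\Phi(b-z_{1-\alpha}).
\]
When $t_0=0$, the level constraint is needed only at the balanced staircase $D^0$.
\item If $\alpha<1/2$ and $b>z_{1-\alpha}$, then $\phi_n=1\{T_\tau>(t_0+z_{1-\alpha})\sigma_n\}$ satisfies the level constraint, and $\inf_{\mathcal A_n}\E[\phi_n]\to\Phi(b-z_{1-\alpha})$.
\end{enumerate}
\end{theorem}

The critical value in (ii) involves no estimated variance and no resampling. Next we return to the test \eqref{eq:LDtest}, which is calibrated under mutual independence.

\begin{theorem}\label{thm:LD}
Let $m,n\to\infty$ with $m=o(n^2)$. For every $\alpha\in(0,1)$ and $b>0$,
\[
\inf_{\D_m(\|\Theta\|_2^2\,\ge\,b\,m^{3/2}/n)}\E[\phi_\alpha(T_\tau)]\longrightarrow\Phi(b).
\]
\end{theorem}

In particular, if $m/n\to\gamma$ and $\epsilon_n=o(n^{1/4})$, then the worst-case power over $\D_m(\|\Theta\|_2\ge\epsilon_n)$ is at most $1/2+o(1)$.

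\subsection{Rate-optimality under elliptical alternatives}
Let $\mathcal E_m$ consist of those laws in $\D_m$ that arise by applying strictly increasing functions to the coordinates of $A\mathbf Z$, where $A$ is a matrix and $\mathbf Z$ is a spherically symmetric random vector. No moments are required, and $AA^T$ may be singular.

\begin{theorem}\label{thm:ell}
For all $\alpha,\beta\in(0,1)$ there is a constant $C_0=C_0(\alpha,\beta)$ such that, as $m,n\to\infty$,
\[
\liminf\ \inf_{\mathcal E_m(\|\Theta\|_2^2\,\ge\,C_0m/n)}\E[\phi_\alpha(T_\tau)]>\beta .
\]
\end{theorem}

For $m/n\to\gamma$, this is the rate-optimality conjectured in Section 5.1 of Leung and Drton (2018). The results of this section are proved in Appendix~\ref{app:power}.

\section{Discussion}\label{sec:disc}

In the range \eqref{eq:range}, no estimator of the Kendall signal has an asymptotically smaller worst-case risk than $T_\tau$. One family of distributions accounts for the whole formula. Its many lower steps produce the term $m^3/n^2$, and its top step produces the term that depends on $r$.

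The lower bounds for testing differ in scope. Theorem~\ref{thm:test}(i) covers all tests, but its null hypothesis includes dependent laws with $\Theta=0$. Theorem~\ref{thm:LD} concerns one test of $H_0$, and it does not assert that $n^{1/4}$ is the minimax rate for testing mutual independence. We have not determined exact constants for $r$ of order $m$, for powers at most $1/2$, or for testing when $m$ is of order $n^2$ or larger. Finally, the proof of Lemma~\ref{lem:key} uses that Kendall's kernel has degree two. Other rank correlations, such as Hoeffding's $D$, lead to different extremal problems.

\appendix

\section{Proofs for Section~\ref{sec:var}}\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
(i) The variables $\langle g_1,g_3\rangle$, $\langle g_1,g_{34}\rangle$ and $\langle g_{12},g_{34}\rangle$ are components of the Hoeffding decomposition of $\langle h_{12},h_{34}\rangle$. Each therefore has second moment at most $\Xi$. The other inequalities follow from
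\[
2\langle h_{12},h_{34}\rangle=\langle\mathbf{s}_{12},\mathbf{s}_{34}\rangle^2-m,\qquad
\E\langle\mathbf{s}_{12},\mathbf{s}_{34}\rangle^2=m+\lambda^2,\qquad
|\langle\mathbf{s}_{12},\mathbf{s}_{34}\rangle|\le m .
\]

(ii) Let $M$ be the symmetric matrix with zero diagonal whose upper triangle is $v$. By the Cauchy--Schwarz inequality and $\|K\|_\op\le1+\lambda$,
\[
\E\langle v,h_{12}\rangle^2=\tfrac14\E(\mathbf{s}_{12}^TM\mathbf{s}_{12})^2
\le\tfrac m4\tr(MKM)\le\tfrac m2(1+\lambda)\|v\|_2^2 .
\]
The second bound holds because $\|\E[h_{12}h_{12}^T]\|_F^2=\Xi$.

(iii) Expanding \eqref{eq:T} gives the decomposition with $L=L_1+L_2$ and
\[
L_1=4\avg\langle\Theta,g_i\rangle,\quad
L_2=2\avg\langle\Theta,g_{ij}\rangle,\quad
J=4\avg\langle g_i,g_{jk}\rangle+\avg\langle g_{ij},g_{kl}\rangle .
\]
Every summand has conditional mean zero given all but one of its arguments. Summands with different index sets are therefore uncorrelated. This gives the formula for $\E Q^2$ and, by the first step of (i), the bound on $\E J^2$. Since
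\[
\Var\langle\Theta,h_{12}\rangle=2\E\langle\Theta,g_1\rangle^2+\E\langle\Theta,g_{12}\rangle^2,
\]
it also gives $\E L^2\le B$ and $\E L_2^2\le B/(n-1)$. Among $L_1,L_2,Q,J$, only $L_2$ and $Q$ can be correlated, and $2|\E[L_2Q]|\le(n-1)^{-1/2}(B+\E Q^2)$. This proves \eqref{eq:varT}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\X,\Y$ be independent observations. Put
\[
\mathbf u(x,y)=\frac{\mathbf{s}(x,y)}{\sqrt m},\qquad
\rho(x)=\E[\mathbf u(x,\Y)\mathbf u(x,\Y)^T],\qquad
\bar\rho=\E\rho(\X)=\frac Km .
\]
The matrices $\rho(x)$ are positive semidefinite with all diagonal entries $1/m$. The assumption $\lambda^2=o(m)$ gives
\begin{equation}\label{eq:rhobar}
\|\bar\rho-I_m/m\|_F=o(m^{-1/2}),\qquad\|\bar\rho\|_\op=o(m^{-1/2}),\qquad\tr\bar\rho^2\sim1/m .
\end{equation}
Let $k=\tr(\rho(\X)\rho(\Y))$. The variable
\[
\langle g(\X),g(\Y)\rangle=\tfrac12m^2\tr\big((\rho(\X)-\bar\rho)(\rho(\Y)-\bar\rho)\big)
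\]
is a Hoeffding component of $m^2k/2$, so $\zeta\le m^4\E k^2/4$. We must show that $\limsup m\,\E k^2\le1/8$.

\emph{Step 1: removing small eigenvalues.} Fix $\delta\in(0,1)$. Let $\Pi(x)$ be the projection onto the eigenspaces of $\rho(x)$ with eigenvalues above $\delta$. Define
\[
A(x)=\Pi(x)\rho(x),\qquad d(x)=\tr A(x)\in[0,1],\qquad W=\E[d(\X)A(\X)],
\]
as well as $\bar A=\E A(\X)$ and $\bar\Pi=\E\,\Pi(\X)$. Note that $\bar\Pi\preceq\bar\rho/\delta$.

Let $k'=\tr(A(\X)A(\Y))$. Since $0\preceq\rho(x)-A(x)\preceq\delta I_m$, we have $0\le k'\le k\le k'+2\delta$, and hence $k^2\le k'^2+4\delta k$. Also $k'\le d(\X)d(\Y)$. Therefore
\begin{equation}\label{eq:step1}
\E k^2\le\E[d(\X)d(\Y)k']+4\delta\,\E k=\|W\|_F^2+4\delta\tr\bar\rho^2 .
\end{equation}

\emph{Step 2: the tournament inequality.} We claim that
\begin{equation}\label{eq:step2}
\E\,d(\X)^3\le\tfrac14+o(1).
\end{equation}
For distinct $i,j\le4$, write $\Pi_i=\Pi(\X_i)$ and put
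\[
p_{ij}=\|\Pi_i\mathbf u(\X_i,\X_j)\|_2^2\in[0,1],\qquad e_{ij}=\|\Pi_i\Pi_j\|_F .
\]
Then $\E[p_{ij}\mid\X_i]=d(\X_i)$, and $\E e_{ij}^2=\tr\bar\Pi^2\le\delta^{-2}\tr\bar\rho^2\to0$. The matrix $\Pi_i+\Pi_j$ has the same operator norm as the block matrix with rows $(\Pi_i,\Pi_i\Pi_j)$ and $(\Pi_j\Pi_i,\Pi_j)$, and that norm is at most $1+e_{ij}$. Since $\mathbf u(y,x)=-\mathbf u(x,y)$, it follows that $p_{ij}+p_{ji}\le1+e_{ij}$. The numbers $p'_{ij}=\max\{p_{ij}-e_{ij},0\}$ thus satisfy $p'_{ij}+p'_{ji}\le1$.

Consider a tournament on four players with independent games, in which $i$ beats $j$ with probability at least $p'_{ij}$. At most one player wins all three games, so $\sum_i\prod_{j\ne i}p'_{ij}\le1$. Consequently
\[
4\,\E\,d(\X)^3=\E\sum_{i=1}^4\prod_{j\ne i}p_{ij}\le1+12\,\E e_{12},
\]
which proves \eqref{eq:step2}.

\emph{Step 3: a bound on $\bar A$.} We claim that there is a symmetric matrix $E$ with
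\begin{equation}\label{eq:step3}
2\bar A\preceq I_m/m+E,\qquad\|E\|_F=o(m^{-1/2}).
\end{equation}
Write $\mathbf u=\mathbf u(\X,\Y)$, $\mathbf a=\Pi(\X)\mathbf u$, $\mathbf b=\Pi(\Y)\mathbf u$ and $G=\E[\mathbf a\mathbf b^T]$. Because $\Pi(x)$ commutes with $\rho(x)$, the matrices $\E[\mathbf a\mathbf u^T]$, $\E[\mathbf a\mathbf a^T]$, $\E[\mathbf b\mathbf u^T]$ and $\E[\mathbf b\mathbf b^T]$ all equal $\bar A$. Hence
\[
0\preceq\E[(\mathbf u-\mathbf a-\mathbf b)(\mathbf u-\mathbf a-\mathbf b)^T]=\bar\rho-2\bar A+G+G^T .
\]
For any matrix $M$, independence of $\X$ and $\Y$ gives
\[
|\tr(M^TG)|\le\E\|\Pi(\X)M\Pi(\Y)\|_F\le\{\tr(M^T\bar\Pi M\bar\Pi)\}^{1/2}\le\|\bar\Pi\|_\op\|M\|_F .
\]
So $\|G\|_F\le\|\bar\rho\|_\op/\delta$. By \eqref{eq:rhobar}, the claim holds with $E=\bar\rho-I_m/m+G+G^T$.

\emph{Step 4: conclusion.} Let $W_0$ be obtained from $W$ by lowering all eigenvalues above $1/m$ to $1/m$. Since $0\preceq W\preceq\bar\rho$, the ordered eigenvalues of $W$ are at most those of $\bar\rho$. Hence
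\[
\|W-W_0\|_F\le\|\bar\rho-I_m/m\|_F=o(m^{-1/2}).
\]
Put $f=m\|W_0\|_F^2\in[0,1]$. Using $\tr(AW_0)\le(\tr A)^{1/2}\{\tr(AW_0^2)\}^{1/2}$ and then the Cauchy--Schwarz inequality,
\[
\frac fm\le\tr(WW_0)=\E\big[d(\X)\tr(A(\X)W_0)\big]\le\{\E\,d(\X)^3\}^{1/2}\{\tr(\bar AW_0^2)\}^{1/2}.
\]
As $\|W_0^2\|_F\le m^{-3/2}$, \eqref{eq:step3} gives $2\tr(\bar AW_0^2)\le(f+o(1))/m^2$. Together with \eqref{eq:step2}, this yields $f^2\le f/8+o(1)$. So $\limsup m\|W\|_F^2=\limsup f\le1/8$. By \eqref{eq:step1}, $\limsup m\,\E k^2\le1/8+4\delta$, and $\delta$ was arbitrary.
\end{proof}

\section{Proofs for Section~\ref{sec:lf}}\label{app:lf}

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
By orthogonality of the rows, any real numbers $x_1,\dots,x_N$ satisfy
\begin{equation}\label{eq:had}
\sum_{p<q\le N}\Big(\sum_{c=1}^Nx_cH_{cp}H_{cq}\Big)^2=\frac{N^2}2\sum_cx_c^2-\frac N2\Big(\sum_cx_c\Big)^2 .
\end{equation}
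Condition on the labels of two observations. If the labels differ and the larger is $c$, the first $N$ entries of $\mathbf{s}_{12}$ equal $\pm H_c$. If they agree, the entries of $\mathbf{s}_{12}$ are independent uniform signs. In either case the entries beyond $N$ are uniform signs independent of all others. The entry of $\Theta$ at $(p,q)$ is therefore zero for $q>N$, and otherwise equals $\sum_cx_cH_{cp}H_{cq}$ with $x_c=2w_ca_{c-1}/a_N^2$. The right side of \eqref{eq:had} is unchanged when a constant is added to all $x_c$. This proves \eqref{eq:signal}, and shows that $\Theta=0$ under $D^0$.

Under $D^0$, write $\pi_c=w_c/a_N$ and $F_c=a_{c-1}/a_N$ for $c\ge1$, so that $\pi_cF_c=a_N^{-2}$. Let $\bar g_c$ be the conditional mean of $g(\X)$ given the label $c$. For $p<q\le N$, its entry is
\[
F_cH_{cp}H_{cq}+\sum_{c'>c}\pi_{c'}H_{c'p}H_{c'q}.
\]
By \eqref{eq:had}, $2\|\bar g_c\|_2^2\ge N^2F_c^2-N$. Apply Jensen's inequality given the two labels, and keep only the terms with equal labels. By \eqref{eq:ac},
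\[
\zeta\ge\sum_{c=1}^N\pi_c^2\|\bar g_c\|_2^4
\ge\frac14\sum_{c=1}^N\pi_c^2(N^4F_c^4-2N^3F_c^2)
=\frac{N^4}{4a_N^6}\sum_{c=1}^Na_{c-1}^2-\frac{N^4}{2a_N^4}\sim\frac{N^3}{32}.
\]
Lemma~\ref{lem:key} supplies the matching upper bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lan}]
Since $\Delta=O(n^{-1/2}m^{-1/4})$ and $\mu_N\le2n$, the definitions give
\begin{equation}\label{eq:small}
(1+\ell)\Delta=o(\omega),\qquad N\Delta^2=o(\sigma_n),\qquad\omega/N+\Delta=o(n^{-1/2}).
\end{equation}

(i) Let $\tilde a_c$ be the partial sums of $\tilde w$. Put $\tilde y_c=\tilde w_c\tilde a_{c-1}-1$ and $S_c=\xi_1+\dots+\xi_c$, with $S_0=0$. For $1\le c<N$,
\[
\tilde y_c=\sqrt t\,\Delta\,\xi_ca_{c-1}+\sqrt t\,\Delta\,\tilde w_cS_{c-1}.
\]
For large $n$ we have $0<\tilde w_c\le2/a_{c-1}$. As $\E S_{c-1}^2\le a_{c-1}^2$, the second term has second moment at most $4t\Delta^2$. With \eqref{eq:ac}, it follows that
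\[
\sum_{c<N}\tilde y_c^2=2t\sigma_n+o_p(\sigma_n),\qquad\sum_{c<N}\tilde y_c=O_p(N\Delta).
\]
For the top step, $1+\tilde y_N=(1+\ell+u\omega)(1+\sqrt t\,\Delta S_{N-1}/a_{N-1})$. Since $u=0$ or $\omega=o(\ell)$, this gives $\tilde y_N=\ell+u\omega+O_p((1+\ell)\Delta)$. By \eqref{eq:small},
\[
\tilde y_N^2=\ell^2+2u\ell\omega+o_p(\sigma_n+\ell\omega),\qquad
\frac1N\Big(\sum_{c=1}^N\tilde y_c\Big)^2=\frac{\tilde y_N^2}N+O_p(\ell\Delta+N\Delta^2).
\]
The expression in braces in \eqref{eq:signal} is therefore
\[
(1-1/N)\ell^2+2t\sigma_n+2u\ell\omega+o_p(\sigma_n+\ell\omega).
\]
It remains to account for the normalization, which satisfies
\begin{equation}\label{eq:mass}
\tilde a_N/a_N=1+O_p(\omega/N+\Delta).
\end{equation}
We have $\ell(\omega/N+\Delta)=o(\omega)$, by \eqref{eq:small} and $\ell=o(N)$. Replacing $\tilde a_N$ by $a_N$ in \eqref{eq:signal} thus costs only $o_p(\sigma_n+\ell\omega)$. Since $2N^2/a_N^4\to1/2$, the assertion follows.

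(ii) The density of $\mathrm{Poisson}(\mu_c(1+\delta))$ with respect to $\mathrm{Poisson}(\mu_c)$ is $f_c(\delta)=(1+\delta)^{Y_c}e^{-\mu_c\delta}$. With $\delta_c=\Delta/w_c$,
\[
\frac{dP_{t,u}}{dP_{0,0}}=f_N\Big(\frac u{\sqrt{\mu_N}}\Big)\prod_{c=1}^{N-1}(1+\Lambda_c),\qquad
\Lambda_c=\frac{f_c(\sqrt t\,\delta_c)+f_c(-\sqrt t\,\delta_c)}2-1 .
\]
Put $Z_n'=(Y_N-\mu_N)/\sqrt{\mu_N}$. If $\omega=o(\ell)$, then $\mu_N\to\infty$. In that case $Z_n'\Rightarrow\mathcal N(0,1)$, and the logarithm of the first factor is $uZ_n'-u^2/2+o_p(1)$. Otherwise $u=0$ and the factor equals one.

For the product we may assume $m=o(n^2)$, since otherwise $t=0$. For $1\le c<N$, let $x_c=\mu_c\delta_c^2=(n+n^{3/4})\Delta^2a_{c-1}/a_N$. By \eqref{eq:ac},
\[
\max_c\delta_c\to0,\qquad\max_cx_c=O(m^{-1/2}),\qquad
\frac12\sum_cx_c^2\sim\frac{n^2\sigma_n^2}{N^3}\to1 .
\]
Define
\[
\eta_c=\tfrac12\delta_c^2\{(Y_c-\mu_c)^2-Y_c\},\qquad Z_n=\sum_{c=1}^{N-1}\eta_c .
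\]
Under $P_{0,0}$, the Poisson moments give $\E\eta_c=0$, $\E\eta_c^2=x_c^2/2$ and
\[
\E\eta_c^4\le C\delta_c^8(\mu_c^2+\mu_c^4)=Cx_c^2(\delta_c^4+x_c^2).
\]
So $\sum_c\E\eta_c^4\to0$. Hence $Z_n\Rightarrow\mathcal N(0,1)$, while $\sum_c\eta_c^2\to1$ and $\max_c|\eta_c|\to0$ in probability.

Next, $\E[f_c(\delta)f_c(\delta')]=e^{\mu_c\delta\delta'}$ and $\E[f_c(\delta)\eta_c]=\delta_c^2\mu_c^2\delta^2/2$. The independent centered variables $\Lambda_c-t\eta_c$ therefore satisfy
\[
\sum_c\E(\Lambda_c-t\eta_c)^2=\sum_c\Big\{\cosh(tx_c)-1-\frac{t^2x_c^2}2\Big\}\to0 .
\]
Thus $\sum_c\Lambda_c=tZ_n+o_p(1)$, $\sum_c\Lambda_c^2=t^2+o_p(1)$ and $\max_c|\Lambda_c|=o_p(1)$. Expanding the logarithm gives $\sum_c\log(1+\Lambda_c)=tZ_n-t^2/2+o_p(1)$.

(iii) Given the signs, the total count is Poisson with mean $(n+n^{3/4})\tilde a_N/a_N$. By \eqref{eq:small} and \eqref{eq:mass}, it is at least $n$ with probability tending to one. On that event, arrange $Y_c$ copies of each label $c$ in random order and keep the first $n$ labels. Given the signs and the total, these are i.i.d.\ with probabilities $\tilde w_c/\tilde a_N$. Replace each label by an independent uniform point of its cube. Off the event, return any fixed sample.
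\end{proof}

\section{Proofs for Section~\ref{sec:power}}\label{app:power}

We use the following case of Proposition 3.2 in de Jong (1987). Let $k_{ij}=k_n(\X_i,\X_j)$, where $k_n$ is symmetric and $\E[k_{12}\mid\X_1]=0$. Then $\sum_{i<j}k_{ij}$, divided by its standard deviation, is asymptotically standard normal provided that
\begin{equation}\label{eq:dejong}
n^{-2}\E k_{12}^4+n^{-1}\E[k_{12}^2k_{13}^2]+\E[k_{12}k_{23}k_{34}k_{41}]=o\big((\E k_{12}^2)^2\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
(i) Since $\sigma_n=o(m)$, we have $\lambda^2=o(m)$, and Lemma~\ref{lem:key} gives $v^2\le1$. By \eqref{eq:B} and Lemma~\ref{lem:var},
\[
\E L^2/\sigma_n^2=O(m^{-1/2}+m^{1/4}n^{-1/2})\to0,\qquad
\E J^2/\sigma_n^2\to0,\qquad\E Q^2/\sigma_n^2\to v^2 .
\]
This settles the case $v=0$. Otherwise take $k_{ij}=\langle g_i,g_j\rangle$, so that $\E k_{12}^2=\zeta$ is of exact order $m^3$. We have $\|g_i\|_2^2\le2m^2$, and Lemma~\ref{lem:var}(ii) gives $\|\Gamma\|_\op\le m(1+\lambda)/2=o(m^{3/2})$. Note that $\E[k_{13}^2\mid\X_1]=g_1^T\Gamma g_1$ and $\E[k_{12}k_{23}k_{34}k_{41}]=\tr\Gamma^4$. The three terms in \eqref{eq:dejong} are thus at most
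\[
\frac{4m^4\zeta}{n^2},\qquad\frac{2m^2\|\Gamma\|_\op\,\zeta}{n},\qquad\|\Gamma\|_\op^2\,\zeta .
\]
Each is $o(m^6)$ because $m=o(n^2)$. Hence $Q/\sigma_n\Rightarrow\mathcal N(0,v^2)$.

(ii) By \eqref{eq:varT}, \eqref{eq:B} and Lemma~\ref{lem:var}(i),
\[
\frac{\Var(T_\tau)}{\|\Theta\|_2^4}\le C\Big(\frac m{n\lambda^2}+\frac m{n\lambda}+\frac{m^3}{n^2\lambda^4}+\frac{m^2}{n^2\lambda^2}\Big).
\]
This tends to zero, since $m/n+m^2/n^2\ll\sigma_n\ll\lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(i) Use Lemma~\ref{lem:lan} with $\ell=u=0$. Choose $t''>t_0+b$. Choose $t'\in[0,t_0)$ if $t_0>0$, and $t'=0$ if $t_0=0$. With probability tending to one, $D(\tilde w)$ lies in $\mathcal H_n$ for $t=t'$ and in $\mathcal A_n$ for $t=t''$. For $t=0$ it equals $D^0$.

By Lemma~\ref{lem:lan}(iii), $\phi_n$ induces a test of $P_{t',0}$ against $P_{t'',0}$ with level at most $\alpha+o(1)$ and power at least $\inf_{\mathcal A_n}\E[\phi_n]-o(1)$. By Lemma~\ref{lem:lan}(ii) and Le Cam's third lemma, the log-likelihood ratio of these two laws converges under $P_{t',0}$ to $\mathcal N(-(t''-t')^2/2,(t''-t')^2)$. The Neyman--Pearson lemma then bounds the limiting power by $\Phi(t''-t'-z_{1-\alpha})$. Now let $t''-t'$ decrease to $b$.

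(ii) Take any sequence of distributions. Along subsequences, either $\|\Theta\|_2^2/\sigma_n\to\infty$, or $\|\Theta\|_2^2/\sigma_n\to t<\infty$ and $32\zeta/m^3\to v^2\le1$. By Lemma~\ref{lem:clt}, the rejection probability tends to one in the first case, and $T_\tau/\sigma_n\Rightarrow\mathcal N(t,v^2)$ in the second. If $t\le t_0$, the limiting rejection probability is at most $\alpha$, because $z_{1-\alpha}>0$. If $t\ge t_0+b$, it is at least $\Phi(b-z_{1-\alpha})$, because $b>z_{1-\alpha}$. Part (i) gives the reverse inequality for the worst-case power.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LD}]
The critical value in \eqref{eq:LDtest} is $o(\sigma_n)$. The subsequence argument just given shows that the worst-case power is at least $\Phi(b)-o(1)$. Under $D^0$, Lemmas~\ref{lem:stair} and~\ref{lem:clt} give $T_\tau/\sigma_n\Rightarrow\mathcal N(0,1)$, so the rejection probability tends to $1/2$. Theorem~\ref{thm:test}(i), applied with $t_0=0$ and level $1/2$, bounds the worst-case power by $\Phi(b)+o(1)$.
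\end{proof}

The proof of Theorem~\ref{thm:ell} needs a moment bound for Gaussian signs that is uniform over all correlation matrices.

\begin{lemma}\label{lem:gauss}
If $\mathbf G,\mathbf G'$ are independent $\mathcal N_m(0,R)$ vectors and $R$ is a correlation matrix, then $\E\langle\sgn\mathbf G,\sgn\mathbf G'\rangle^4\le C\|R\|_F^4$.
\end{lemma}

\begin{proof}
Write $F=\|R\|_F$ and $\kappa_{ijkl}=\E\sgn(G_iG_jG_kG_l)$. The moment in question equals $\sum_{i,j,k,l}\kappa_{ijkl}^2$. Since $|\E\sgn(G_iG_j)|=\frac2\pi|\arcsin R_{ij}|\le|R_{ij}|$, the terms with a repeated index contribute at most $6mF^2\le6F^4$.

For distinct indices, let $\kappa_{ijkl}(t)$ be the same expectation under $R_t=(1-t)I_m+tR$. It is continuous on $[0,1]$ and vanishes at $0$. For $t<1$ the matrix $R_t$ is nonsingular; let $\rho_{kl\cdot ij}(t)$ denote its partial correlations. By the identity of Plackett (1954), the derivative of $\kappa_{ijkl}$ in the correlation of $G_i$ and $G_j$ is four times their joint density at the origin, multiplied by $\E[\sgn(G_kG_l)\mid G_i=G_j=0]$. So $\kappa_{ijkl}'(t)$ is a sum of six terms, one for each pair of indices. The term for $\{i,j\}$ has absolute value
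\begin{equation}\label{eq:plackett}
\frac4{\pi^2}\,\frac{|R_{ij}\arcsin\rho_{kl\cdot ij}(t)|}{(1-t^2R_{ij}^2)^{1/2}}
\le\frac2\pi\,\frac{|R_{ij}|\,|\rho_{kl\cdot ij}(t)|}{(1-t^2)^{1/2}} .
\end{equation}

We claim that for fixed $i\ne j$ and $t<1$,
\begin{equation}\label{eq:partial}
\sum_{k,l\notin\{i,j\}}\rho_{kl\cdot ij}(t)^2\le36F^2 .
\end{equation}
Write $R_t$ as the Gram matrix of unit vectors $b_1,\dots,b_m$. Every unit vector $v$ satisfies $\sum_k\langle v,b_k\rangle^2\le\|R_t\|_\op\le F$. Let $P$ project onto the orthogonal complement of $b_i$ and $b_j$. Then $\rho_{kl\cdot ij}(t)$ is the cosine of the angle between $Pb_k$ and $Pb_l$.

Call $k$ \emph{short} if $\|Pb_k\|_2^2<1/2$. Since $\sum_k\|b_k-Pb_k\|_2^2\le2F$, at most $4F$ indices are short. Pairs of short indices thus contribute at most $16F^2$ to \eqref{eq:partial}. If $k$ is short and $l$ is not, then $\rho_{kl\cdot ij}(t)^2\le2\langle v_k,b_l\rangle^2$ with $v_k=Pb_k/\|Pb_k\|_2$. Such pairs, in either order, contribute at most $2\cdot4F\cdot2F=16F^2$. The remaining pairs contribute at most
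\[
4\sum_{k,l}\langle Pb_k,Pb_l\rangle^2=4\Big\|P\Big(\sum_kb_kb_k^T\Big)P\Big\|_F^2\le4F^2 .
\]
This proves \eqref{eq:partial}. By \eqref{eq:plackett}, \eqref{eq:partial} and Minkowski's inequality,
\[
\Big(\sum_{i,j,k,l\ \mathrm{distinct}}\kappa_{ijkl}^2\Big)^{1/2}
\le6\int_0^1\frac2\pi\,\frac{F\cdot6F}{(1-t^2)^{1/2}}\,dt=36F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
Increasing marginal transformations do not change signs, so assume $\X=A\mathbf Z$. The difference of two independent copies of $\mathbf Z$ is spherically symmetric. It is nonzero almost surely because the marginals are continuous, so its direction is uniform. Hence $\mathbf{s}_{12}$ has the law of $\sgn\mathbf G$, where $\mathbf G$ is $\mathcal N_m(0,R)$ and $R$ is the correlation matrix associated with $AA^T$. This is the standard reduction behind the arcsine formula of Lindskog, McNeil and Schmock (2003). It gives $K_{pq}=\frac2\pi\arcsin R_{pq}$, and so $\|R\|_F^2\le m+\pi^2\lambda^2/4$.

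Lemmas~\ref{lem:var}(i) and~\ref{lem:gauss} now yield $\Xi\le C(m+\|\Theta\|_2^2)^2$. Lemma~\ref{lem:var}(ii) gives $B\le8\|\Theta\|_2^2\,\Xi^{1/2}/n$. By \eqref{eq:varT},
\[
\frac{\Var(T_\tau)}{\|\Theta\|_2^4}\le C(x+x^2),\qquad
x=\frac{m+\|\Theta\|_2^2}{n\|\Theta\|_2^2}\le\frac1{C_0}+\frac1n .
\]
If $C_0\ge|z_{1-\alpha}|$, the critical value in \eqref{eq:LDtest} is at most $\|\Theta\|_2^2/2$. Chebyshev's inequality then bounds the probability of not rejecting by $4C(x+x^2)$. For $C_0$ large enough, the upper limit of this bound is less than $1-\beta$.
\end{proof}

\end{document}
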